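# Estimating the Unseen Below n/log n: A Sharp Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that $O(n/\log n)$ samples recover the histogram of a distribution on $n$ elements to within any constant relative earthmover distance, and that this is optimal in the worst case. We give a linear-time estimator that keeps this guarantee for every distribution and needs far fewer samples when the histogram is close to a mixture of lognormals.

In particular, take an arbitrary distribution, multiply each probability by an independent factor $e^{\sigma Z}$, where $Z$ is standard normal and $0\le\sigma\le1$, and renormalize. For every sufficiently small constant error, the sample complexity of recovering the resulting histogram, and of estimating its entropy, is
$$\Theta\!\left(\frac n{\log n}\,\sqrt{1+s}\;e^{-2s/\pi}\right),\qquad s=\sigma\sqrt{\log n}.$$
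The estimator is given $n$ but not $\sigma$. For constant $\sigma>0$, the saving over $n/\log n$ exceeds every power of $\log n$.

> *Ex ungue leonem.* (From the claw, the lion.)
> – Latin proverb

## 1 Introduction

How far below $1/k$ can we resolve the probabilities of a distribution from $k$ samples? For an arbitrary distribution, the answer is a factor of $\log k$. Valiant and Valiant [17] gave a linear program that, from $cn/\log n$ samples, reconstructs the unlabeled probabilities of any distribution on $n$ elements with relative earthmover error $O(\log c/\sqrt c)$. Their companion paper [18] shows that $o(n/\log n)$ samples do not suffice even to estimate the entropy.

That lower bound uses carefully tuned distributions, and we ask whether it survives a small random perturbation. Relative earthmover distance compares logarithms of probabilities, so we add Gaussian noise of standard deviation $\sigma$ to each logarithm. The original distribution remains arbitrary and unknown. In this model the $n/\log n$ barrier disappears exactly when $\sigma\sqrt{\log n}\to\infty$.

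For small constant error we determine the sample complexity up to constant factors, uniformly over $0\le\sigma\le1$. At a fixed $\sigma>0$ it is
$$\Theta\!\left(n\,(\log n)^{-3/4}\,e^{-(2/\pi)\sigma\sqrt{\log n}}\right).$$

The estimator is a small change to that of [17]: among the histograms consistent with the sample, it chooses a smoothest one. Its guarantee applies to every fixed distribution, in terms of a regularity parameter that it does not need to know. When that parameter is zero we recover the best known worst-case rate. The new content is the improvement for positive regularity and the matching lower bound.

### 1.1 Historical Background

Valiant and Valiant later removed the factor $\log c$ from their bound [19]. The minimax rate for entropy was found by Jiao et al. [9] and by Wu and Yang [21]. Local moment matching [6] and profile maximum likelihood [1, 7] extended property-independent estimation to much higher accuracy. A logarithmic limit also governs the prediction of new species [12]. Recently, Lyu and Huang [11] determined the cost of entropy estimation under a memory constraint. These are worst-case results, and none goes below $n/\log n$ samples for the histogram or the entropy.

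Structural assumptions have a long history in ecology. Preston [14] proposed that species abundances are lognormal, with the rare species hidden behind a "veil line", and Bulmer [3] fitted the corresponding two-parameter Poisson mixture. The closest method to ours that we know is that of Wang [20], who estimates the number of species by fitting smooth mixtures of gamma laws. Favaro and Naulet [4] obtain near-optimal guarantees for predicting new species under power-law tails. Our model follows the smoothed analysis of Spielman and Teng [15]. We know of no earlier sample complexity bound for it that differs from the worst-case one.

Analytic continuation was applied to the unseen by Polyanskiy and Wu [13], and together with Laguerre polynomials by Jana, Polyanskiy and Wu [8]. Extrapolation of entire functions from noisy values is studied in [2]. Our lower bound uses the two-prior method, as in [21], and the classical construction of outer functions [10].

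### 1.2 Definitions and Examples

Logarithms are natural, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables. The first two definitions follow [17].

**Definition 1.** $\mathcal D_n$ is the set of distributions on $\{1,\dots,n\}$. The *histogram* of $p$ is the multiset of its nonzero probabilities. The *fingerprint* of a sample is the sequence $(\mathcal F_j)_{j\ge1}$, where $\mathcal F_j$ counts the elements seen exactly $j$ times.

**Definition 2.** The *relative earthmover distance* $R(p,q)$ is the least cost of transporting $\sum_ip_i\delta_{p_i}$ to $\sum_iq_i\delta_{q_i}$, when moving a unit of mass from $x$ to $y$ costs $|\log(x/y)|$.

**Definition 3.** For a measure $\mu$ on $(0,\infty)$, define $\mu^\sigma$ by $\int F\,d\mu^\sigma=\int \mathbb EF(xe^{\sigma Z})\,d\mu(x)$. A measure is *$\sigma$-smooth* if it equals $\mu^\sigma$ for some nonnegative $\mu$.

A $\sigma$-smooth measure is $\sigma'$-smooth for all $\sigma'\le\sigma$. Multiplying a measure by $x$ or by $1/x$ preserves $\sigma$-smoothness, because
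$$\mathbb E\big[e^{\pm\sigma Z}F(xe^{\sigma Z})\big]=e^{\sigma^2/2}\,\mathbb EF(xe^{\pm\sigma^2}e^{\sigma Z}).$$

**Definition 4.** A distribution $p\in\mathcal D_n$ is *$\sigma$-regular* if some nonnegative measure $h$ on $(0,\infty)$, of total mass at most $n$, satisfies
$$\big|\#\{i:p_i>x\}-h^\sigma(x,\infty)\big|\le\frac{\log^2n}{\sqrt x}\qquad\text{for all }0<x\le1.$$

**Definition 5.** The *$\sigma$-perturbation* of $q\in\mathcal D_n$ is the random distribution with $p_i$ proportional to $q_ie^{\sigma Z_i}$.

**Proposition 6.** *For large $n$, the $\sigma$-perturbation of any $q\in\mathcal D_n$ is $\sigma$-regular with probability at least $1-n^{-10}$.*

**Example 7.** Every distribution is $0$-regular. For large $n$ the uniform distribution is not $\sigma$-regular for any $\sigma>0$, since its counting function jumps by $n$. Its perturbation is Preston's lognormal population. Noise whose standard deviation varies between elements, but is always at least $\sigma$, is also covered: condition on the excess noise and absorb it into $q$.

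**Fact 8.** *If $|xf'(x)|\le A$, then $\sum_ip_if(p_i)$ is $A$-Lipschitz with respect to $R$. Hence the entropy $H$ is $1$-Lipschitz, and $\sum_i\min(1,Ap_i)$ is $A$-Lipschitz.*

## 2 Results and Outline

For $0\le\sigma\le1$ put $s=\sigma\sqrt{\log n}$ and
$$k^*(n,\sigma)=\frac n{\log n}\sqrt{1+s}\;e^{-2s/\pi}.$$
This decreases in $\sigma$, starting from $n/\log n$.

**Theorem 1.** *There are an absolute constant $\gamma>0$ and an algorithm with the following guarantee for all large $n$. Let $\sigma\in[0,1]$ and let $p\in\mathcal D_n$ be $\sigma$-regular. Given only $n$ and $k=c\,k^*(n,\sigma)$ independent samples from $p$, where $c\ge1$ and $k\le n^2$, the algorithm returns the histogram of a distribution $p'$ such that*
$$R(p,p')=O\!\left(\frac1{\sqrt c}+n^{-\gamma}\right)$$
*with probability at least $1-\exp(-n^{1/(10+10s)})$. It runs in time $O(k)$ on a word RAM. The implied constants are absolute.*

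The case $\sigma=0$ contains the main theorem of [17], with the error rate of [19].

**Theorem 2.** *There are absolute constants $c_0,\epsilon_0>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_0)$, all large $n$ and all $\sigma\in[0,1]$. Any estimator that, for every $q\in\mathcal D_n$, finds the entropy of the $\sigma$-perturbation of $q$ to within $\epsilon$ with probability $2/3$ needs at least $c_0k^*(n,\sigma)/\epsilon$ samples. The same bound holds for an estimator that succeeds on every $\sigma$-regular distribution. In both cases the estimator may know $\sigma$.*

In the perturbed model, probabilities are over both the perturbation and the sample. Proposition 6 and Fact 8 give the following.

**Corollary 9.** *Fix $\epsilon\in(0,\epsilon_0)$. For both $\sigma$-perturbed and $\sigma$-regular distributions, the sample complexity of estimating the histogram or the entropy to within $\epsilon$ is $\Theta(k^*(n,\sigma))$, uniformly over $\sigma\in[0,1]$.*

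**Corollary 10.** *Fix $\epsilon>0$, and suppose that the nonzero probabilities of $q$ are at least $1/n$. For $\sigma\in[0,1]$, $O(k^*(n,\sigma))$ samples from its $\sigma$-perturbation determine the support size to within $\epsilon n$ with probability $0.9$.*

*Proof.* Let $A=100n/\epsilon$. Each element of the support has $\mathbb E[1/p_i]\le en$, so the expected number with $p_i<1/A$ is at most $e\epsilon n/100$. With probability $0.94$, therefore, $\sum_i\min(1,Ap_i)$ is within $\epsilon n/2$ of the support size. Estimate this sum by Theorem 1 and Fact 8. ∎

### 2.1 Poisson Rates

From now on $n$ is large and $ne^{-\sqrt{\log n}}\le k\le n^2$. The lower limit holds whenever $k\ge k^*/2$. The letter $C$ denotes absolute constants, and $\mathrm{poi}(\lambda,j)=e^{-\lambda}\lambda^j/j!$.

Element $i$ has *rate* $\lambda_i=kp_i$, and we write $\nu_p=\sum_ip_i\delta_{\lambda_i}$. For a finite measure $\nu$ on $(0,\infty)$ and $j\ge1$, define
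$$\operatorname{size}(\nu)=k\int\frac{d\nu}\lambda,\qquad E_j(\nu)=k\int\mathrm{poi}(\lambda,j)\frac{d\nu}\lambda=\frac kj\int\mathrm{poi}(\lambda,j-1)\,d\nu .$$
For $\nu_p$ these are the support size and the expectation of $\mathcal F_j$ in a sample of Poisson($k$) size.

The usual formula for transport on a line gives
$$R(p,q)=\int_0^\infty|\nu_p(0,x]-\nu_q(0,x]|\,\frac{dx}x.$$
We use it to define $R$ for general measures, and write $R_\Lambda$ for the integral over $(0,\Lambda)$. For measures of finite size, integration by parts gives
$$R_\Lambda(\nu,\nu')=\sup_F\int F(\log\lambda)\,d(\nu-\nu'),\tag{1}$$
where $F$ ranges over the $1$-Lipschitz functions vanishing on $[\log\Lambda,\infty)$.

### 2.2 Outline

As in [17], we show that a linear program has a feasible point near the truth and that all its solutions are near that point. The second step is new. For smooth measures, the fingerprint gives approximate values of an entire function on a half-line, and these can be continued beyond the end of the half-line.

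Section 3 defines the estimator and states the two steps. Appendices A–C prove Theorem 1, Appendix D proves Theorem 2, and Appendix E collects facts about special functions.

## 3 The Linear Programs

Fix an integer $\alpha\ge10$, large enough for the running time bound in Appendix A. Set
$$M=\lceil k^{1/\alpha}\rceil,\qquad\Lambda=n^{1/(20\alpha+20)},\qquad X=\{e^{i/\sqrt k}:i\in\mathbb Z\}\cap[1/k,k].$$
For integers $0\le m\le\sqrt{\log n}$, put $\sigma_m=m/\sqrt{\log n}$ and $r_m=n^{1/(10+10m)}$. The sequence $r_m$ decreases, and $r_m\ge e^{\sqrt{\log n}/20}$.

**Definition 11.** The program $\mathrm{LP}_m$ has variables $v_x\ge0$ for $x\in X$, viewed as a measure $v$. Its constraints are:

1. $\sum_xv_x\le2$;
2. $\sum_xkv_x/x\le2n$;
3. $|E_j(v^{\sigma_m})-\mathcal F_j|\le r_m\sqrt k$ for $1\le j\le M$.

We use a solution only for rates below $\Lambda$. Larger rates are read from the sample, whose cumulative mass function is $\hat G(x)=\sum_{j\le x}j\mathcal F_j/k$.

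**Definition 12.** The distribution *associated with* a measure $\nu'$ is constructed as follows.

1. Form the probability measure whose distribution function is $\min\{\nu'(0,x],\hat G(\Lambda)\}$ for $x<\Lambda$ and $\hat G(x)$ for $x\ge\Lambda$.
2. Move its mass in $(0,\Lambda]$ up to the nearest point $\Lambda e^{-i/\Lambda}$, with $i$ an integer in $[0,2\Lambda\log n]$.
3. For each atom of mass $u$ at $x$, create $\lfloor ku/x\rfloor$ elements of probability $x/k$. Give any leftover probability to one more element.

> **Algorithm: The Estimator**
> - Find the largest $m$ for which $\mathrm{LP}_m$ has a solution $v$. Report failure if there is none.
> - Return the distribution associated with $v^{\sigma_m}$.

A solution for a larger $m$ is smoother and fits the fingerprint more tightly. Overshooting the true regularity is therefore harmless, which is why $\sigma$ need not be known.

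**Proposition 13.** *Let $p$ be $\sigma_m$-regular. There is a $\sigma_m$-smooth measure $\bar\nu$ of mass at most $2$ and size at most $n$, with $R_\Lambda(\bar\nu,\nu_p)\le k^{-1/4}$, such that with probability at least $1-e^{-r_m}$:*

(a) *$|E_j(\bar\nu)-\mathcal F_j|\le r_m\sqrt k/4$ for $1\le j\le M$;*

(b) *$\mathrm{LP}_m$ is feasible;*

(c) *$\int_{\Lambda/2}^\infty|\hat G(x)-\nu_p(0,x]|\,dx/x\le\Lambda^{-1/3}$.*

### 3.1 Smooth Solutions are Close

**Proposition 14.** *Let $k\ge k^*(n,\sigma_m)/2$. Let $\nu_1,\nu_2$ be $\sigma_m$-smooth measures, each of mass at most $2$ and size at most $4n$. If $|E_j(\nu_1)-E_j(\nu_2)|\le3r_m\sqrt k$ for $1\le j\le M$, then*
$$R_\Lambda(\nu_1,\nu_2)=O\!\left(\sqrt{k^*(n,\sigma_m)/k}+n^{-1/10}\right).$$

The proof uses a Bessel transform of $\nu_1-\nu_2$, whose value at $u$ probes rates down to about $1/u$. Agreement of the expected fingerprints makes this transform small for $u$ up to order $\log n$. This alone gives the worst-case theorem. Smoothness makes the transform an entire function of $\log u$, and the next lemma extends the range on which it is small. We write $x_-=\max(-x,0)$.

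**Lemma 15.** *Let $0<\sigma\le1$, let $L$ be large, and suppose that $S=\sigma\sqrt{2L}\ge1/2$. Let $f$ be entire and satisfy, for all real $x,y$,*
$$|f(x+iy)|\le e^{y^2/(2\sigma^2)},\qquad|f(x)|\le\exp(-L+e^x+\alpha x_-).$$
*Put $x^*=\log\big(L/(48\sqrt S)\big)+2S/\pi$. There is a constant $d_0\ge1$, depending only on $\alpha$, such that*
$$|f(x)|\le e^{-(x^*-x)^2/(32\sigma^2)}+e^{-L/2+\alpha x_-}\qquad\text{for }x\le x^*-d_0 .$$

## 4 A Final Remark

The gain comes from analyticity, so it depends on the Gaussian form of the perturbation. We claim nothing for other noise laws, and we have not tried to make the constants practical. The exponent in $k^*$ can be written as
$$\frac{2s}\pi=\frac2\pi\int_0^\infty\min\Big\{\log\frac1{|\mathbb Ee^{i\omega\sigma Z}|},\ \log\sqrt n\Big\}\frac{d\omega}{\omega^2}.$$
Does the same integral govern the leading exponent for other supersmooth perturbations?

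## A Rounding and Running Time

**Lemma 16.** *Suppose that Proposition 13(c) holds and $\operatorname{size}(\nu')\le4n$. Then the distribution $p'$ associated with $\nu'$ satisfies $R(p,p')\le R_\Lambda(\nu_p,\nu')+O(\Lambda^{-1/7})$.*

*Proof.* Write $G(x)=\nu_p(0,x]$, $w=\hat G(\Lambda)$ and $\zeta=\Lambda^{-1/6}$. After Step 1 of Definition 12, the distance to $\nu_p$ is at most
$$R_\Lambda(\nu_p,\nu')+\zeta^2+\int_0^\Lambda(G(x)-w)_+\frac{dx}x.$$
If $x\le\Lambda e^{-\zeta}$, then $G-\hat G\ge G(x)-w$ throughout $[\Lambda e^{-\zeta},\Lambda]$, so (c) gives $G(x)-w\le\zeta$. Also $G(x)\le nx/k$. Splitting the last integral at $1/n$ and $\Lambda e^{-\zeta}$ bounds it by $1/k+\zeta\log(n\Lambda)+\zeta$.

The lowest point used in Step 2 is below $1/n$, and $\nu'(0,x]\le4nx/k$. So that step costs at most $1/\Lambda+4/k$. Step 3 is exact above $\Lambda$. It leaves over mass $u=O(\Lambda^2\log n/k)$, which costs $O(u\log(n/u))$ to move. ∎

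The fingerprint is found in time $O(k)$ by radix sort. We compute the coefficients of each program to within $k^{-3}$. This takes time $\operatorname{poly}(M,\log k)$ per coefficient by the trapezoidal rule, because $z\mapsto\mathrm{poi}(xe^{\sigma_mz},j)$ is analytic and bounded by $e^{O(j)}$ on $|\operatorname{Im}z|\le1$.

The feasible point of Appendix B has slack in constraints 2 and 3, so it survives this approximation. Conversely, any solution of the approximate program satisfies
$$\operatorname{size}(v^{\sigma_m})\le4n,\qquad|E_j(v^{\sigma_m})-\mathcal F_j|\le2r_m\sqrt k\quad(1\le j\le M).\tag{2}$$
Here we used $\operatorname{size}(v^\sigma)=e^{\sigma^2/2}\operatorname{size}(v)$.

Each program has $|X|=O(\sqrt k\log k)$ nonnegative variables and $O(M)$ other constraints. The ellipsoid method on the dual, separating by a scan of $X$, finds a solution or proves infeasibility in time $|X|\operatorname{poly}(M,\log k)$ [5, Chapter 6]. For large $\alpha$ the total over all $m$ is $o(k)$. Definition 12 needs only $O(\Lambda\log n)$ values of $\nu'(0,x]$ to accuracy $k^{-3}$, and these also take time $o(k)$.

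## B A Feasible Point

*Proof of Proposition 6.* Assume $\sigma>0$. Let $N(x)=\#\{i:q_ie^{\sigma Z_i}>x\}$, and let $\bar N(x)$ be its mean, which is continuous and strictly decreasing. Apply Bernstein's inequality at the at most $n$ points where $\bar N$ is an integer, and use monotonicity between them. With probability $1-n^{-10}$,
$$|N-\bar N|\le C\big(\sqrt{\bar N\log n}+\log n\big)\quad\text{everywhere}.$$
This implies $\bar N\le2N+O(\log n)$, so the same bound holds with $N$ under the root and a larger $C$.

Let $W=\sum_iq_ie^{\sigma Z_i}$. Then $\#\{i:p_i>x\}=N(Wx)\le1/x$, and $h=\sum_{q_i>0}\delta_{q_i/W}$ satisfies Definition 4. ∎

*Proof of Proposition 13.* Write $\sigma=\sigma_m$ and $r=r_m$.

**The smooth measure.** Take $h$ from Definition 4 and dilate it by $k$, so that it is a measure on rates. The two counting functions differ by at most $\sqrt{k/x}\log^2n$ for $x\le k$. By monotonicity, they differ by at most $\log^2n$ for $x>k$. So for absolutely continuous $\Theta$ with $\Theta(0)=0$,
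$$\Big|\sum_i\Theta(\lambda_i)-\int\Theta\,dh^\sigma\Big|\le\log^2n\int_0^\infty|\Theta'(x)|\big(1+\sqrt{k/x}\big)\,dx.\tag{3}$$

Let $h_0$ be the restriction of $h$ to $(0,k^{1/4}]$, and put $d\bar\nu=\lambda\,dh_0^\sigma/k$. This measure is $\sigma$-smooth and has size at most $n$. By Gaussian tails, both $\bar\nu(\sqrt k,\infty)$ and $(h-h_0)^\sigma(0,k^{1/8})$ are $e^{-\Omega(\log^2k)}$. Also $\mathrm{poi}(\lambda,j)\le e^{-\Omega(k^{1/8})}$ when $\lambda\ge k^{1/8}$ and $j\le M$. We apply (3) three times.

- With $\Theta=\min(\lambda,\sqrt k)/k$, it shows that $\bar\nu$ has mass at most $1+o(1)$.
- With $\Theta=\mathrm{poi}(\lambda,j)$ we have $|\Theta'|\le1$ and $\int|\Theta'|\le2$. Hence $|E_j(\bar\nu)-E_j(\nu_p)|=O(\sqrt k\log^2n)$ for $1\le j\le M$.
- With $\Theta=\lambda F(\log\lambda)/k$ and $F$ as in (1), we have $|\Theta'|\le(1+\log(\Lambda/\lambda))/k$ on $(0,\Lambda)$. Hence $R_\Lambda(\bar\nu,\nu_p)=O(\sqrt{\Lambda/k}\log^2n)\le k^{-1/4}$.

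**Part (a).** Adding a sample changes $\mathcal F_j$ by at most one. Coupling with a sample of Poisson size therefore gives $|\mathbb E\mathcal F_j-E_j(\nu_p)|\le\sqrt k$. By McDiarmid's inequality, $|\mathcal F_j-\mathbb E\mathcal F_j|\le2\sqrt{rk}$ for all $j\le M$, except with probability $2Me^{-2r}$. Since $r/\log^2n\to\infty$, part (a) follows.

**Part (b).** Write $\bar\nu=\mu^\sigma$, so that $\operatorname{size}(\mu)\le n$. Discard the mass of $\mu$ above $\max X$ and round the rest up to $X$. Neither the mass nor the size increases.

The function $x\mapsto E_j(\delta_x^\sigma)=\frac kj\mathbb E\,\mathrm{poi}(xe^{\sigma Z},j-1)$ is $k$-Lipschitz in $\log x$ and $2k$-Lipschitz in $x$. For $x\ge k/2$ and $j\le M$ it is $o(1)$. So $E_j$ changes by $O(\sqrt k)$, and (a) implies constraint 3 with slack.

**Part (c).** The integral in (c) is the supremum of $\frac1k\sum_i(\Theta(N_i)-\Theta(\lambda_i))$. Here $N_i$ is the count of element $i$, and $\Theta(x)=xF(\log x)$ with $F$ a $1$-Lipschitz function vanishing below $\log(\Lambda/2)$. It is therefore at most $(1+\log k)Y$, where
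$$Y=\frac1k\sum_i\big|\max(N_i,\Lambda/2)-\max(\lambda_i,\Lambda/2)\big|.$$
If $\lambda_i\ge\Lambda/4$, the $i$th summand has mean at most $\sqrt{\lambda_i}\le2\lambda_i/\sqrt\Lambda$. Otherwise its mean is at most $4\operatorname{Var}(N_i)/\Lambda\le4\lambda_i/\Lambda$. Thus $\mathbb EY\le2/\sqrt\Lambda$. McDiarmid's inequality gives $Y\le3/\sqrt\Lambda$ except with probability $e^{-k/(2\Lambda)}$.

The failure probabilities sum to at most $e^{-r}$. ∎

## C Smooth Solutions are Close

### C.1 The Continuation

*Proof of Lemma 15.* Let $x_0=\log(L/(48\sqrt S))$, so that $1\le e^{x_0}\le L/24$. For $x\le x_0$ the conclusion follows from the hypothesis.

On the half-plane $\operatorname{Re}\zeta>0$ define
$$z(\zeta)=x_0+\frac{2S}\pi\int_0^1\frac{t^2\,dt}{t^2+\zeta^2}=x^*-\frac{2S}\pi\,\zeta\arctan\frac1\zeta .$$
This function is bounded except near $\pm i$. There $\arctan(1/\zeta)$ has bounded real part and logarithmic imaginary part, so $\operatorname{Im}z$ remains bounded. Hence $f\circ z$ is bounded and analytic, and $\log|f\circ z|$ is at most the Poisson integral of its boundary values.

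At $\zeta=iy$ with $|y|<1$ we have $|\operatorname{Im}z|=S|y|$, so $\log|f(z)|\le Ly^2$. For $|y|>1$ the point $z=x_0-D(y)$ is real, with
$$D(y)=\frac{2S}\pi\int_0^1\frac{t^2\,dt}{y^2-t^2}\ge\frac{2S}{3\pi y^2},\qquad\int_1^\infty D(y)\,dy=O(S).$$
There $\log|f(z)|\le-L+e^{x_0-D(y)}+\alpha D(y)$. So for real $\eta>0$,
$$\log|f(z(\eta))|\le-L\,g(\eta)+\frac2\pi\int_1^\infty\frac{\eta}{\eta^2+y^2}\Big(e^{x_0-D(y)}+\alpha D(y)\Big)dy,\tag{4}$$
where $g(\eta)=\frac2\pi\big(\arctan\eta-\eta+\eta^2\arctan(1/\eta)\big)$.

Put $\bar\eta=\min(\eta,1)$. We have
$$g'(\eta)=\frac{4\eta}\pi\Big(\arctan\frac1\eta-\frac\eta{1+\eta^2}\Big).$$
The bracket decreases to zero and equals $\pi/4-1/2$ at $\eta=1$. Therefore $g(\eta)\ge\bar\eta^2/6$.

If $\eta>1$, the exponential term in (4) contributes at most $e^{x_0}\le L/24$. If $\eta\le1$, the substitution $t=1/y$ bounds its contribution by
$$\eta e^{x_0}\int_0^1e^{-2St^2/(3\pi)}\,dt=O(L\eta/S).$$
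The term $\alpha D$ contributes $O(S\bar\eta)$, which is $O(L\bar\eta/S)$ because $S^2\le2L$. Altogether
$$\log|f(z(\eta))|\le-L\bar\eta^2/8+CL\bar\eta/S .$$

Every $x\in(x_0,x^*)$ equals $z(\eta)$ for some $\eta>0$, and then $x^*-x\le S\bar\eta$. If $x^*-x\ge16C$, the last bound is at most $-L\bar\eta^2/16\le-(x^*-x)^2/(32\sigma^2)$. ∎

### C.2 Proof of Proposition 14

Write $\sigma=\sigma_m$, $k^*=k^*(n,\sigma)$ and $c=2k/k^*\ge1$. Let $K=K_\alpha$ be the kernel of Fact 19, and put
$$\mathcal T(u)=\int K(u\lambda)\,d(\nu_1-\nu_2).$$

**Step 1: the transform is small.** By hypothesis, $\big|\int\mathrm{poi}(\lambda,j)\,d(\nu_1-\nu_2)\big|\le3(j+1)r_m/\sqrt k$ for $j<M$. Over all $j$, these absolute values sum to at most $4$. Since $M^{-\alpha/2}\le k^{-1/2}$, Fact 19 gives
$$|\mathcal T(u)|\le C_1r_mk^{-1/2}u^{-\alpha/2}e^{u/2}$$
for a constant $C_1$.

Let $L=\min\{\frac12\log n,\ \log(\sqrt k/(C_1r_m))\}$. Because $\log k\ge\log n-\sqrt{\log n}$ and $m\le\sqrt{\log n}$,
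$$L\ge\tfrac13\log n,\qquad L=\tfrac12\log n-O\Big(\frac{\log n}{1+m}\Big).$$

Suppose $m\ge1$. Then $S=\sigma\sqrt{2L}$ lies in $[0.8m,m]$ and equals $m-O(1)$. The function $f(x)=\mathcal T(e^x)/4$ is the convolution of the $N(0,\sigma^2)$ density with a function bounded by one. It is therefore entire, with $|f(x+iy)|\le e^{y^2/(2\sigma^2)}$. So Lemma 15 applies, and $e^{x^*}=\Theta(n/k^*)$. Set
$$d=d_0+\sigma\sqrt{32(\alpha+1)\log c},\qquad U=e^{x^*-d}.$$
For $u\le U$ we obtain
$$|\mathcal T(u)|\le4e^{-(d+\log(U/u))^2/(32\sigma^2)}+4n^{-1/6}(1+u^{-\alpha}).\tag{5}$$
If $m=0$, take $d=0$ and $U=L$. Then (5) holds without its first term.

In both cases $|\log U|=O(\sqrt{\log n})$, and
$$\int\frac{d(\nu_1+\nu_2)}{U\lambda}\le\frac{8n}{kU}=O(e^d/c).\tag{6}$$

**Step 2: smoothing the test function.** Let $F$ be as in (1), and let $\delta\in[c^{-1/2},1]$ be chosen below.

First replace $F(t)$ by $F_1(t)=F(\max(t,-\log U))$. At $t=\log\lambda$ the change is at most $1/(U\lambda)$, so it costs $O(e^d/c)$.

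Next let $F_2$ be the convolution of $F_1$ with a fixed smooth even probability density, scaled to $[-\delta,\delta]$. This costs $O(\min(\delta,\delta^2/\sigma))$. For the second bound, note that both measures are $\sigma$-smooth and that the Gaussian convolution of $F_1$ has second derivative at most $1/\sigma$.

The function $F_2$ is constant below $-\log U-1$ and zero above $\log\Lambda+1$. It satisfies $|F_2^{(l)}|\le C\delta^{1-l}$ for $1\le l\le2\alpha+2$.

**Step 3: removing high frequencies.** On $\mathbb R^{2\alpha+2}$ define $\Theta(w)=F_2(\log|w|^2)$. This function is smooth and compactly supported, and its Hessian has norm at most $CU/(\delta(1+U|w|^2))$.

Let $Y$ have a fixed radial Schwartz density whose Fourier transform is supported in $|\xi|\le2$. One such density is the normalized square of a real radial Schwartz function with spectrum in the unit ball. Put $\Theta_U(w)=\mathbb E\Theta(w+Y/\sqrt U)$. Taylor's formula and the inequality $1+|x|^2\le2(1+|x+y|^2)(1+|y|^2)$ give
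$$|\Theta_U(w)-\Theta(w)|\le\frac{C}{\delta(1+U|w|^2)}.$$
View these radial functions as functions of $\lambda=|w|^2$. By (6), replacing $\Theta$ with $\Theta_U$ costs $O(e^d/(c\delta))$.

**Step 4: the remaining frequencies.** Write $u=|\xi|^2/4$. Fourier inversion and Fact 19 give
$$\Big|\int\Theta_U\,d(\nu_1-\nu_2)\Big|\le C\int_0^Uu^{\alpha+1}|\hat\Theta(\xi)|\,|\mathcal T(u)|\,\frac{du}u .$$
We bound $\hat\Theta$ in two ways. First, $|\hat\Theta|\le\|\Theta\|_1\le C\Lambda^{\alpha+1}=Cn^{1/20}$. So the second term of (5) contributes $n^{1/20-1/6+o(1)}\le n^{-1/10}$.

Second, $\Delta^{\alpha+1}\Theta$ is $\lambda^{-\alpha-1}$ times a fixed linear combination of $F_2',\dots,F_2^{(2\alpha+2)}$. Its Fourier transform therefore gives, for $u\le U$,
$$u^{\alpha+1}|\hat\Theta|\le C\delta^{-2\alpha-1}\int_{-\log U-1}^\infty|K(ue^t)|\,dt\le C\delta^{-2\alpha-1}\big(1+\log(U/u)\big).$$
So the first term of (5) contributes $O\big(c^{\alpha+1/2}e^{-d^2/(32\sigma^2)}\big)=O(c^{-1/2})$.

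**Step 5: choosing $\delta$.** We have shown
$$R_\Lambda(\nu_1,\nu_2)=O\Big(\min(\delta,\delta^2/\sigma)+\frac{e^d}{c\delta}+c^{-1/2}+n^{-1/10}\Big).$$
If $\sigma^2\log c\le1$, then $d=O(1)$ and we take $\delta=c^{-1/2}$. Otherwise take $\delta=c^{-1/3}$. The first two terms are then at most $c^{-2/3}\big(\sqrt{\log c}+e^{O(\sqrt{\log c})}\big)=O(c^{-1/2})$. ∎

### C.3 Proof of Theorem 1

Let $m=\lfloor s\rfloor$. Then $p$ is $\sigma_m$-regular, $k^*(n,\sigma_m)\le2k^*(n,\sigma)$, and $r_m\ge n^{1/(10+10s)}$.

On the event of Proposition 13, the algorithm selects some $m'\ge m$. Its measure $\nu'=v^{\sigma_{m'}}$ is $\sigma_m$-smooth. By (2), part (a) and $r_{m'}\le r_m$, the pair $\bar\nu,\nu'$ satisfies the hypotheses of Proposition 14. Hence
$$R_\Lambda(\nu_p,\nu')\le k^{-1/4}+O\big(\sqrt{k^*(n,\sigma)/k}+n^{-1/10}\big).$$
Lemma 16 completes the proof, with $\gamma=1/(140\alpha+140)$. The running time was bounded in Appendix A. ∎

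## D The Lower Bound

We construct a function that almost attains the limit in Lemma 15, and then turn it into two priors. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density.

### D.1 The Bump

**Lemma 17.** *Let $0<\sigma\le1$, let $L$ be large, and suppose that $S=\sigma\sqrt{2L}\ge1$. There are a smooth real function $\psi$ and a number $a=2S/\pi+O(1)$ such that:*

(i) *$|\psi^{(l)}(x)|\le Ce^{-5|x|}$ for $0\le l\le8$;*

(ii) *$\int\psi\ge1/2$ and $\int\psi(x)e^x\,dx=0$;*

(iii) *$|(\psi*\phi_\sigma)(x)|\le C\exp\big(-L+C_2LS^{-1/2}e^{x+a}\big)$, for an absolute constant $C_2\ge1$.*

*Proof.* Let $A\ge400$ be a large absolute constant, and put
$$b=\frac{2L}S,\qquad\sigma_2^2=\sigma^2+\frac Ab,\qquad L'=\frac{\sigma_2^2b^2}2=L\Big(1+\frac AS\Big),\qquad a=\frac2\pi(S+A).$$
Since $b\ge\sqrt{2L}$ is large, $L'\le b^2$.

For $\operatorname{Re}\zeta>0$ let
$$\Phi(\zeta)=\frac2\pi\int_0^\infty\frac{\zeta\min(y^2,1)}{\zeta^2+y^2}\,dy=\frac4\pi\zeta-\zeta^2+\rho(\zeta),$$
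where $\rho(\zeta)=\frac2\pi\big((1+\zeta^2)\arctan\zeta-\zeta\big)$. The function $\Phi$ extends continuously to the imaginary axis. Its real part is the Poisson integral of $\min(y^2,1)$, so
$$\operatorname{Re}\Phi(\zeta)\ge\max\{0,\ 1-1/(2\operatorname{Re}\zeta)\}.$$
The function $\rho$ is analytic in the unit disc and purely imaginary on its vertical diameter. It satisfies $|\rho'(\zeta)|\le C|\zeta|^2$ for $|\zeta|\le2/3$.

Fix a smooth probability density $\beta$ supported in $[0,1]$, and let $B(z)=\int\beta(x)e^{-zx}\,dx$. Then $|B(z)|\le C(1+|z|)^{-2}$ for $\operatorname{Re}z\ge-5$. Define
$$P(z)=B(z)e^{az-L'\Phi(z/b)},\qquad f_1(x)=\frac1{2\pi}\int_{-b}^bP(i\omega)e^{i\omega x}\,d\omega .$$
The function $f_1$ is real. On $|z|<b$, $P$ continues analytically as $B(z)\exp\big(\sigma_2^2z^2/2-L'\rho(z/b)\big)$.

**One-sided decay.** Extending the integral to all real $\omega$ changes it by $O(e^{-L'})$. Move the extended contour to $\operatorname{Re}z=\eta b$. This bounds the extended integral by
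$$C\exp\big(-L'+L'/(2\eta)+\eta b(x+a)\big).$$
If $x+a<0$, let $\eta\to\infty$. Otherwise take $\eta=\sqrt S$ and use $1+x+a\le e^{x+a}$. In both cases $f_1$ satisfies the bound in (iii).

**Removing a Gaussian factor.** Define $\sigma_1$ by $1/\sigma_1^2=1/\sigma^2-1/b$, so that $\sigma^2\le\sigma_1^2\le\sigma^2+2/b$. Then $f_1=\psi_1*\phi_{\sigma_1}$, where $\psi_1$ is defined like $f_1$ from $P_1(z)=P(z)e^{-\sigma_1^2z^2/2}$.

On the rectangle $|\operatorname{Re}z|\le5$, $|\operatorname{Im}z|\le b/2$ we have $L'|\operatorname{Re}\rho(z/b)|\le C|z|^2/b$, with $C$ independent of $A$. So for large $A$,
$$|P_1(z)|\le C|B(z)|e^{-100(\operatorname{Im}z)^2/b},$$
both on this rectangle and on the segment $[-ib,ib]$. Move the middle half of the contour to $\operatorname{Re}z=-5\operatorname{sign}(x)$. This gives
$$|\psi_1(x)|\le C\big(e^{-5|x|}+e^{-25b}\big).$$

**Localizing.** Let $f_2(x)=f_1(x)e^{-x^2/(2b)}$. The identity
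$$\phi_{\sigma_1}(x-y)\,e^{-x^2/(2b)}=\frac\sigma{\sigma_1}\,e^{-y^2/(2b+2\sigma_1^2)}\,\phi_\sigma\Big(x-\frac{\sigma^2}{\sigma_1^2}y\Big)$$
shows that $f_2=\psi_2*\phi_\sigma$, with
$$|\psi_2(x)|\le C\big(e^{-5|x|}+e^{-25b-x^2/(4b)}\big)\le2Ce^{-5|x|}.$$
Moreover $\int\psi_2=\int f_2=\mathbb E\big[P(iZ/\sqrt b);\,|Z|\le b^{3/2}\big]$. This tends to $1$ as $L\to\infty$, because $P(0)=1$, $|P|\le1$ on the imaginary axis, and $P$ is uniformly bounded on the unit disc.

Finally take $\psi=\psi_2*(\beta+\beta')$. Part (i) follows from the bound on $\psi_2$. Part (ii) follows from $\int(\beta+\beta')=1$ and $\int(\beta+\beta')e^x\,dx=0$. Part (iii) follows from the bound on $f_1$, which increases in $x$. ∎

**Lemma 18.** *Under the same assumptions, let $U=4C_2LS^{-1/2}e^a$. There is a signed measure $\tau$ on $(0,\infty)$ with*
$$\int d\tau=0,\qquad\int(1+\lambda^2)\,d|\tau|\le C,\qquad\int\frac{d|\tau|}\lambda\le CU,\qquad\int\log\frac1\lambda\,d\tau\ge\frac12,$$
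*such that the numbers $g_j=\int\mathrm{poi}(\lambda,j)\,d\tau^\sigma$ satisfy $\sum_{j\ge0}g_j^2\le Ce^{-2L}$.*

*Proof.* Let $Q(u)=\psi(\log(u/U))$. Give $\tau$ the density $\int_0^\infty Q(u)K_0(u\lambda)\,du$, where $K_0(t)=J_0(2\sqrt t)$. We claim that this density is at most $CU\min\{U\lambda,(U\lambda)^{-4}\}$ in absolute value.

The first bound follows from $\int Q\,du=0$ and $|1-K_0(t)|\le t$. For the second, use $\partial_u\big(u\,\partial_uK_0(u\lambda)\big)=-\lambda K_0(u\lambda)$, and move this operator onto $Q$ four times. By (i), the boundary terms vanish and the resulting integral converges. Since $U\ge1$, the two bounds on $|\tau|$ follow.

Radial Fourier inversion in the plane gives $\int K_0(u\lambda)\,d\tau=Q(u)$. Letting $u\to0$ shows that $\int d\tau=0$. Frullani's integral
$$\log\frac1\lambda=\int_0^\infty\big(K_0(u\lambda)-K_0(u)\big)\frac{du}u$$
converges absolutely, with bound $O(1+|\log\lambda|)$. Hence $\int\log(1/\lambda)\,d\tau=\int Q\,du/u=\int\psi\ge1/2$.

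By Fact 19,
$$\sum_jg_j\ell_j^{(0)}(u)=\int K_0(u\lambda)\,d\tau^\sigma=(\psi*\phi_\sigma)(\log(u/U)).$$
By (iii), this is at most $Ce^{-L+u/4}$ in absolute value. Square it and integrate against $e^{-u}\,du$. Orthonormality of the $\ell_j^{(0)}$ gives the last claim. ∎

### D.2 Proof of Theorem 2

A perturbation of larger variance is a $\sigma$-perturbation of a random distribution. So we may assume $s\ge1$, which changes $k^*$ by at most a factor of two.

Apply Lemma 18 with $L=\frac12\log n+\log\log n$. Then $S\in[s,s+1]$ and $U=\Theta(n/k^*)$. Put $k=2\lceil c_0k^*/\epsilon\rceil$, so that $k=o(n)$. We show that $k/2$ samples do not suffice.

**The priors.** Let $\upsilon$ be the probability measure with density proportional to $1/\lambda$ on $[1,\sqrt k]$. The positive and negative parts $\tau_\pm$ have the same bounded mass. So for small $\epsilon_0$ there is $w\in[1/2,1]$ such that
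$$\nu_\pm=(6\epsilon\tau_\pm+w\upsilon)^\sigma$$
are both probability measures. Their sizes are at most $2k(6C\epsilon U+1)$, which is at most $n/2$ if $c_0$ is small.

The measure $k\,d\nu_\pm/\lambda$ is $\sigma$-smooth, so it equals $h_\pm^\sigma$ for some $h_\pm$ of mass at most $n/2$. Draw a Poisson point process with intensity $h_\pm$. With probability $1-o(1)$ it has between $1$ and $n$ points. Assign them to distinct uniformly random labels, and normalize to obtain $q\in\mathcal D_n$.

Multiplying the points by independent factors $e^{\sigma Z_i}$ gives a Poisson process $(\lambda_i)$ with intensity $k\,d\nu_\pm/\lambda$. Its normalization $p$ is the $\sigma$-perturbation of $q$. By Proposition 6, $p$ is $\sigma$-regular with probability $1-o(1)$.

**The entropies differ.** Let $W=\sum_i\lambda_i$ and $V=\sum_i\lambda_i\log\lambda_i$. Their means are $k$ and $k\int\log\lambda\,d\nu_\pm=O(k\log k)$, and their variances are $O(k^{3/2}\log^2k)$. So with probability $1-o(1)$,
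$$H(p)=\log W-V/W=\log k-\int\log\lambda\,d\nu_\pm+o(1).$$
Smoothing does not change $\int\log\lambda$, so the two values differ by at least $3\epsilon-o(1)$.

**The samples are indistinguishable.** Sample element $i$ an independent Poisson($\lambda_i$) number of times. The fingerprint entries are then independent Poisson variables with means $E_j(\nu_\pm)$, and
$$E_j(\nu_+)-E_j(\nu_-)=6\epsilon k\,g_{j-1}/j .$$

On $[1,\sqrt k]$, the density of $\upsilon^\sigma$ is $\Omega(1/(\lambda\log k))$. Also $\int_1^{2j}\mathrm{poi}(\lambda,j-1)\,d\lambda\ge1/5$. Therefore $E_j(\nu_\pm)=\Omega(k/(j^2\log k))$ for $j\le\sqrt k/2$.

Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ for these $j$, and $(\sqrt x-\sqrt y)^2\le|x-y|$ for the others. This gives
$$\sum_{j\ge1}\Big(\sqrt{E_j(\nu_+)}-\sqrt{E_j(\nu_-)}\Big)^2\le Ck\log k\sum_jg_j^2+\frac{C}{\sqrt k}\sum_j(j+1)^2|g_j| .$$
The first term is $O(k\log k/(n\log^2n))$. The second is $O(k^{-1/2})$, by the second moment bound on $|\tau|$.

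The Hellinger affinity of the two fingerprint laws is the exponential of $-\frac12$ times the left side. Their total variation distance is therefore $o(1)$. Put the samples in random order. Because the labels were random, the labeled sequence can be simulated from its fingerprint, so the two sequence laws are also at distance $o(1)$.

With probability $1-o(1)$ the sequence has at least $k/2$ terms. Given its length and the rates, these are independent draws from $p$. Suppose that an estimator of either kind in the theorem used $k/2$ samples. Comparing its output with the midpoint of the two entropy values would identify the prior with probability $2/3-o(1)$, a contradiction. ∎

## E Poisson and Bessel Functions

Let $J_\alpha$ be the Bessel function and $\ell_j^{(\alpha)}$ the Laguerre polynomial, in their standard normalizations. The polynomials $\ell_j^{(0)}$ are orthonormal for $e^{-u}\,du$.

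**Fact 19.** *For an integer $\alpha\ge0$, let $K_\alpha(t)=\alpha!\,t^{-\alpha/2}J_\alpha(2\sqrt t)$. The average of $e^{i\langle\xi,w\rangle}$ over the sphere $|w|^2=\lambda$ in $\mathbb R^{2\alpha+2}$ is $K_\alpha(u\lambda)$, where $u=|\xi|^2/4$. In particular $|K_\alpha|\le1$. Also $K_\alpha(t)=O(t^{-1/4})$ as $t\to\infty$, and for $u>0$,*
$$K_\alpha(u\lambda)=\sum_{j\ge0}a_j(u)\,\mathrm{poi}(\lambda,j),\qquad a_j(u)=\frac{\alpha!\,j!}{(j+\alpha)!}\,\ell_j^{(\alpha)}(u),$$
*with $|a_j(u)|\le\alpha!\,\big((j+1)u\big)^{-\alpha/2}e^{u/2}$.*

*Proof.* The spherical average and the decay are standard properties of $J_\alpha$. The expansion is the generating function [16, §5.1]
$$\sum_j\frac{\ell_j^{(\alpha)}(u)\,\lambda^j}{(j+\alpha)!}=e^\lambda(u\lambda)^{-\alpha/2}J_\alpha(2\sqrt{u\lambda}).$$
In Laguerre form, the normalization of the Poisson–Charlier polynomials [16, §2.81] reads
$$\sum_{x\ge0}\frac{j!}{x!}\,u^{x-j}e^{-u}\,\ell_j^{(x-j)}(u)^2=1 .$$
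Keep only the term $x=j+\alpha$, and use $(j+\alpha)!/j!\ge(j+1)^\alpha$. ∎
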